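# On the Average List Size of VT Codes and Arbitrary Codes under a Fixed Number of Insertions or Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, Con, Wachter-Zeh and Yaakobi showed that the average list size of a length-$n$ VT code is below $(n+12)/4$ under two insertions, and that its mean over all VT codes exceeds $n/2-10$ under two deletions. We prove that, for every individual VT code, the two average list sizes equal $(n+2)/8+o(1)$ and $(n-2)/2+o(1)$. The true gap is therefore a factor of four. We also improve both bounds at every length, and find the first two asymptotic terms of both quantities for every fixed number $t\ge2$ of errors. The gap is not specific to VT codes. For fixed $q$ and $t$, and any sequence of $q$-ary codes whose rate tends to one and for which either average list size tends to infinity, the ratio of the two tends to $q^t$.

## I. Introduction

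Levenshtein [1] proved that the Varshamov-Tenengol'ts (VT) codes correct one insertion or deletion, and that a code corrects $t$ insertions exactly when it corrects $t$ deletions. Once the decoder may output a list, the two kinds of error behave differently. Results on rates and radii by Haeupler, Shahrasbi and Sudan [2], Hayashi and Yasunaga [3], and Con, Doron and Ribeiro [4] all point to insertions as the milder kind. For VT codes, Wachter-Zeh [5] gave list decoders for any constant number of errors, together with bounds on the worst-case list size.

Banerjee, Con, Wachter-Zeh and Yaakobi [6] recently measured the asymmetry by McEliece's *average list size* [7], the expected number of listed codewords other than the transmitted one. Write $\bar L_{\rm ins}(t,\mathcal C)$ and $\bar L_{\rm del}(t,\mathcal C)$ for this number under $t$ insertions and $t$ deletions. They proved [6, Theorems 6 and 8] that

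$$\bar L_{\rm ins}(2,\mathcal{VT}_a(n))<\frac{n+12}{4},\qquad \frac1{n+1}\sum_{a=0}^n\bar L_{\rm del}(2,\mathcal{VT}_a(n))>\frac n2-10 .$$

To our knowledge, these are the best bounds available. They give a gap of nearly two, for $t=2$ and after averaging over $a$, and they leave the following open.

**Question.** *What is the true ratio of the two average list sizes, and how does it depend on the code and on the number of errors?*

We answer this for every VT code $\mathcal C$ and every fixed $t\geq2$. Theorems 13 and 16 state that

$$\bar L_{\rm ins}(t,\mathcal C)+1=\frac{1}{2^t\,t}\binom n{t-1}\Big(1+\frac{2t^2+2\cdot\mathbb 1(t=2)}{n}+O(n^{-6/5})\Big),$$

$$\bar L_{\rm del}(t,\mathcal C)+1=\frac1t\binom n{t-1}\big(1+O(n^{-7/5})\big).$$

For $t=2$, this determines both quantities up to a vanishing additive error. We further show that $\bar L_{\rm ins}(2,\mathcal C)<(n+15)/8$ and $n/2-5<\bar L_{\rm del}(2,\mathcal C)\le n/2$ for every VT code of every length $n\ge2$ (Theorems 14 and 17).

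The ratio $2^t$ is an instance of a general law (Theorem 7 and Corollary 8). Fix $q$ and $t$, and take any sequence of $q$-ary codes for which one of the two average list sizes tends to infinity. If the rate tends to one, the ratio tends to $q^t$. For binary codes of any positive rate, we give the best possible upper and lower bounds on the limiting ratio, and the lower bound exceeds one. No distance assumption is needed.

Our proofs compare common subsequences with common supersequences. Alon *et al.* [8] showed that two words have at most as many longest common subsequences as shortest common supersequences, and that both are unique for most pairs at a fixed distance. Lin [9] extended their inequality to all lengths. Our main step is an approximate converse, valid after summing over the pairs of any code with large lists. We use commutation relations between up and down operators, a method from Stanley's differential posets [10]. Dieker and Saliola [11] applied such relations to insertions and deletions counted with multiplicity. The single-error operators also appear in the work of Chee, Vu and Vu [12] on the size of single-deletion codes.

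## II. Preliminaries

Let $\Sigma_q=\{0,\dots,q-1\}$. The integers $q\ge2$ and $t\ge1$ are fixed, and implied constants depend only on them unless stated otherwise. In asymptotic statements, $n$ is large and all words have length $n+O(1)$. A quantity is *negligible* if it decays faster than every power of $n$.

We write $\rho(x)$ for the number of runs of $x$, $x\preceq z$ if $x$ is a subsequence of $z$, and $x\sim x'$ if the two words are at Hamming distance one. The spheres $\mathcal D_t(x)$ and $\mathcal I_t(x)$ consist of the words obtained from $x$ by exactly $t$ deletions and exactly $t$ insertions.

If $x\in\mathcal D_t(z)$, the *leftmost embedding* of $x$ scans $z$ from the left, matches whenever possible, and *skips* $t$ positions. Call a set $P$ of positions of $z$ *admissible* if, for each $p\in P$, the symbol $z_p$ differs from the symbol at the next position outside $P$, when there is one. Taking skipped positions is a bijection from $\mathcal D_t(z)$ to the admissible sets of size $t$.

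For $x\in\Sigma_q^m$, Levenshtein [1], [13] showed that

$$|\mathcal I_t(x)|=I_t(m)\triangleq\sum_{i=0}^t\binom{m+t}i(q-1)^i,\qquad \binom{\rho(x)-t+1}{t}\le|\mathcal D_t(x)|\le\binom{\rho(x)+t-1}{t}, \tag{1}$$

where $\binom kt=0$ for $k<t$. In particular, $|\mathcal D_t(x)|=\rho(x)^t/t!+O(n^{t-1})$.

**Definition 1.** The *checksum* of a binary word is $S(x)=\sum_i ix_i$. For $0\le a\le n$, let $\mathcal{VT}_a(n)=\{x\in\Sigma_2^n:S(x)\equiv a \pmod{n+1}\}$.

Every VT code corrects one insertion or deletion [1]. It is also perfect: each word of length $n-1$ is a subsequence of exactly one codeword [14].

**Lemma 2** ([6, Lemma 2]). *For $n\ge2$ and $0\le a\le n$,*

$$\frac{2^n}{n+1}\Big(1-2^{-\frac{2n-1}3}\Big)\le|\mathcal{VT}_a(n)|\le\frac{2^n}{n+1}\Big(1+n2^{-\frac{2(n+1)}3}\Big).$$

**Definition 3.** For a nonempty code $\mathcal C\subseteq\Sigma_q^n$, the *average list sizes* are

$$\bar L_{\rm ins}(t,\mathcal C)=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\frac1{I_t(n)}\sum_{u\in\mathcal I_t(c)}\big(|\mathcal D_t(u)\cap\mathcal C|-1\big),$$

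$$\bar L_{\rm del}(t,\mathcal C)=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\frac1{|\mathcal D_t(c)|}\sum_{v\in\mathcal D_t(c)}\big(|\mathcal I_t(v)\cap\mathcal C|-1\big).$$

We study these through four operators on real functions of words:

$$(U_th)(z)=\sum_{x\in\mathcal D_t(z)}h(x),\qquad (D_th)(x)=\sum_{z\in\mathcal I_t(x)}h(z),$$

$$(Ah)(x)=\sum_{x'\sim x}h(x'),\qquad (Bh)(z)=\sum_{p=1}^{|z|-1}h(z\setminus\{p,p+1\}).$$

Here $z\setminus P$ is $z$ with the positions in $P$ deleted. Put $U=U_1$ and $D=D_1$, and let $U_0=D_0$ be the identity. As matrices, $D_t=U_t^{\mathsf T}$ and $A=A^{\mathsf T}$. **Inequalities and absolute values of matrices and functions are entrywise.**

On words of every length we use the same normalization:

$$\langle h,h'\rangle=q^{-n}\sum_xh(x)h'(x),\qquad \|h\|^2=\langle h,h\rangle,\qquad \|h\|_1=\langle|h|,1\rangle,\qquad \|h\|_\infty=\max|h|.$$

The row and column sums of $U,D,A,B,B^{\mathsf T}$ are $O(n)$, so these operators increase each of the three norms by a factor of at most $O(n)$. For $U_t$ and $D_t$, the factor is $O(n^t)$.

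Finally, $f$ denotes the indicator function of $\mathcal C$, and $\lambda_j=\bar L_{\rm ins}(j,\mathcal C)+1$, with $\lambda_0=1$. The list sizes at the received words are the values of $U_tf$ and $D_tf$, and

$$\|U_jf\|^2=\|f\|^2\,I_j(n)\,\lambda_j. \tag{2}$$

## III. List-decoding of Arbitrary Codes

We first compare $t$ simultaneous insertions with $t-1$ insertions followed by one more. The idea of counting intermediate words is used for $t=2$ in [6, Lemma 5].

**Lemma 4.** *For $t\ge2$, it holds that $|UU_{t-1}-tU_t|\le tBU_{t-2}$.*

*Proof.* Consider the entry $(z,x)$. If $x\not\preceq z$, all terms vanish, so let $x\preceq z$. The entry $\mu$ of $UU_{t-1}$ counts the positions $p$ that end a run of $z$ and satisfy $x\preceq z\setminus\{p\}$. The entry $\beta$ of $BU_{t-2}$ counts the $p$ with $x\preceq z\setminus\{p,p+1\}$.

At most $t$ of the positions counted by $\mu$ are skipped by the leftmost embedding of $x$ in $z$. Let $p$ be one of the others, matched to $x_i$. The scan of $z\setminus\{p\}$ is waiting for $x_i=z_p$ after position $p-1$. Since this scan succeeds, $z_{p+1}$ exists, and it is skipped because $z_{p+1}\ne z_p$. Thus $p$ is counted by $\beta$, and $\mu\le t+\beta$.

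If $\beta=0$, the $t$ skipped positions lie in distinct runs, so $\mu\ge t$. If $\beta\ge1$, then $t-\mu\le t\beta$ trivially. ∎

The next lemma bounds the excess of common supersequences over common subsequences. Its first inequality is Lin's [9, Theorem 1.4], of which we include a short proof.

**Lemma 5.** *Let $s,t\ge1$ and $W=D_{s-1}U_{t-1}$. On words of length $m\ge s$,*

$$0\le D_sU_t-U_tD_s\le q(m+t)W+WA+AW\le D_{s-1}\big(q(m+t)+(s+t)A\big)U_{t-1}.$$

*Proof.* Let $\alpha_k(x,y)$ count the common subsequences of $x,y$ of length $k$, and let $\beta_k(x,y)$ count their common supersequences of length $|x|+|y|-k$. For $|x|=m$ and $|y|=m+t-s$, the $(y,x)$ entries of $U_tD_s$ and $D_sU_t$ are $\alpha_{m-s}(x,y)$ and $\beta_{m-s}(x,y)$.

*First inequality.* We show $\alpha_k\le\beta_k$ by induction on $|x|+|y|$. This is clear if $k=0$ or a word is empty. Otherwise write $x=bx'$ and $y=b'y'$. If $b\ne b'$, then

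$$\alpha_k(x,y)\le\alpha_k(x',y)+\alpha_k(x,y')\le\beta_k(x',y)+\beta_k(x,y')\le\beta_k(x,y),$$

where the last step prepends $b$ or $b'$. If $b=b'$, then

$$\alpha_k(x,y)\le\alpha_{k-1}(x',y')+\alpha_k(x',y')\le\beta_{k-1}(x',y')+\beta_k(x',y')\le\beta_k(x,y),$$

where the last step prepends $b$ or $eb$, for a fixed symbol $e\ne b$.

*Second inequality.* An *alignment* of $(x,y)$ is a lattice path from $(0,0)$ to $(|x|,|y|)$ with steps $\mathsf X=(1,0)$, $\mathsf Y=(0,1)$ and $\mathsf M=(1,1)$, subject to one rule: the step leaving $(i,j)$ is $\mathsf M$ if and only if $x_{i+1}$ and $y_{j+1}$ exist and are equal. Recording the symbol consumed by each step spells a common supersequence. Distinct alignments spell distinct words, because a path can branch only where $x_{i+1}\neq y_{j+1}$.

Take a common supersequence $z$ of length $m+t$, and run the leftmost embeddings of $x$ and $y$ together. If both skip some position, deleting it leaves a common supersequence of length $m+t-1$. At most $q(m+t)W(y,x)$ words $z$ are of this kind. Every other $z$ is spelled by an alignment with $m+t$ steps, of which $m-s$ are $\mathsf M$ steps. We count these alignments according to whether they have a *corner*, meaning consecutive steps $\mathsf{XY}$ or $\mathsf{YX}$.

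Suppose there is no corner, and let $v$ be the common subsequence spelled by the $\mathsf M$ steps. The non-$\mathsf M$ steps directly before any $\mathsf M$ step all have the same type. By the rule, each of them consumes a symbol different from the one about to be matched. Hence the $\mathsf M$ steps give the leftmost embeddings of $v$ in both words, and $v$ determines the alignment. There are at most $\alpha_{m-s}(x,y)$ such alignments.

Suppose the first corner is $\mathsf{XY}$ and leaves $(i,j)$. Replace $x_{i+1}$ by $y_{j+1}$ to get a word $x'\sim x$, and replace the corner by $\mathsf M$. The corner is not preceded by $\mathsf Y$, so $(i,j)$ is the only point of the path at which the rule inspects $x_{i+1}$. The new path is therefore an alignment of $(x',y)$ with $m+t-1$ steps. Together with $x'$, it determines the old path. This case thus contributes at most $\sum_{x'\sim x}W(y,x')=(WA)(y,x)$. Symmetrically, a first corner $\mathsf{YX}$ contributes at most $(AW)(y,x)$.

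*Third inequality.* It suffices to prove $U_jA\le(j+1)AU_j$, and to apply this with $j=t-1$ and its transpose with $j=s-1$. The $(z,x)$ entry of $U_jA$ counts the words $x'\sim x$ with $x'\preceq z$. If $x'_i\ne x_i$, the leftmost embedding of $x'$ sends $i$ to some $p$ with $i\le p\le i+j$. Overwriting $z_p$ by $x_i$ gives a word $z'\sim z$ with $x\preceq z'$, which is counted by $(AU_j)(z,x)$. The word $z'$ determines $p$, and $(p,i)$ determines $x'$. So each $z'$ arises at most $j+1$ times. ∎

The error term in Lemma 5 involves one error fewer. To exploit this, we show that a large average list size must grow substantially with each additional insertion.

**Lemma 6.** *Every nonempty code satisfies $\lambda_{t-1}=O(\lambda_t^{1-1/t})$.*

*Proof.* For $h\ge0$, the inequality $UD\le DU$ from Lemma 5 gives $\|Dh\|\le\|Uh\|$. Since $U_j\le UU_{j-1}$, for $1\le j<t$ we obtain

$$\|U_jf\|^2\le\langle U_{j-1}f,DU_jf\rangle\le\|U_{j-1}f\|\,\|UU_jf\|.$$

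By Lemma 4, $\|UU_jf\|=O(\|U_{j+1}f\|+n\|U_{j-1}f\|)$. Using (2) and $I_j(n)=\Theta(n^j)$, we get

$$\lambda_j=O\big(\sqrt{\lambda_{j-1}\lambda_{j+1}}+\lambda_{j-1}\big). \tag{3}$$

We prove $\lambda_{j-1}=O(\lambda_j^{1-1/j})$ by induction, the case $j=1$ being trivial. Assume it for $j$. If the second term in (3) is the larger, then $\lambda_j=O(1)$. Otherwise $\lambda_j^2=O(\lambda_j^{1-1/j}\lambda_{j+1})$. As $\lambda_{j+1}\ge1$, both cases give $\lambda_j=O(\lambda_{j+1}^{j/(j+1)})$. ∎

It follows that, once the lists are large, the run counts of the codewords control the ratio.

**Theorem 7.** *Fix $q\geq2$, $t\geq1$ and $0<\delta_1\le\delta_2$. Let $\mathcal C\subseteq\Sigma_q^n$ be any nonempty code in which all but a fraction $n^{-t-1}$ of the codewords have between $\delta_1n$ and $\delta_2n$ runs. Then*

$$\Big(\frac{q-1}{\delta_2}\Big)^t-O\big(\lambda_t^{-1/t}\big)\le\frac{\bar L_{\rm del}(t,\mathcal C)+1}{\bar L_{\rm ins}(t,\mathcal C)+1}\le\Big(\frac{q-1}{\delta_1}\Big)^t+O(1/n),$$

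*with constants depending only on $q,t,\delta_1,\delta_2$.*

*Proof.* Lemma 5 with $s=t$ gives $0\le\|U_tf\|^2-\|D_tf\|^2\le O(n)\|U_{t-1}f\|^2$. Put $Q=\|D_tf\|^2/(\|f\|^2I_t(n))$. By (2) and Lemma 6,

$$1-O(\lambda_t^{-1/t})\le Q/\lambda_t\le1. \tag{4}$$

Let $w(c)$ be the mean of $D_tf$ on $\mathcal D_t(c)$, so that $1\le w(c)=O(n^t)$. For a uniformly random codeword $c$,

$$\bar L_{\rm del}(t,\mathcal C)+1=\mathbb E[w(c)],\qquad Q=\mathbb E\Big[w(c)\frac{|\mathcal D_t(c)|}{I_t(n)}\Big].$$

By (1), the fraction equals $\big(\rho(c)/((q-1)n)\big)^t+O(1/n)$. The exceptional codewords contribute $O(1/n)$ to each expectation. Hence

$$\Big(\frac{\delta_1}{q-1}\Big)^t-O(1/n)\le\frac Q{\bar L_{\rm del}(t,\mathcal C)+1}\le\Big(\frac{\delta_2}{q-1}\Big)^t+O(1/n).$$

Combine this with (4), noting that $1/n=O(\lambda_t^{-1/t})$ because $\lambda_t=O(n^t)$. ∎

**Corollary 8.** *Fix $q\geq 2$ and $t\ge1$. Let $\mathcal C_n\subseteq\Sigma_q^n$ be codes for which $\bar L_{\rm ins}(t,\mathcal C_n)$ or $\bar L_{\rm del}(t,\mathcal C_n)$ tends to infinity, and put $\gamma_n=\bar L_{\rm del}(t,\mathcal C_n)/\bar L_{\rm ins}(t,\mathcal C_n)$.*

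1. *If the rate $n^{-1}\log_q|\mathcal C_n|$ tends to $1$, then $\gamma_n\to q^t$.*
2. *Let $q=2$, and let the rate be at least $H(\delta)-o(1)$, where $0<\delta\le1/2$ and $H$ is the binary entropy. Then $(1-\delta)^{-t}-o(1)\le\gamma_n\le\delta^{-t}+o(1)$, and each bound is attained by some such sequence.*

*Proof.* For a uniform $x\in\Sigma_q^n$, the variable $\rho(x)-1$ is binomial with parameters $n-1$ and $1-1/q$. Fix a small $\varepsilon>0$. By the Chernoff bound, all but an exponentially small fraction of the codewords have $\rho(c)/n$ within $\varepsilon$ of $1-1/q$ in case 1, and within $\varepsilon$ of $[\delta,1-\delta]$ in case 2. The upper bound of Theorem 7 shows that $\lambda_t\to\infty$ under either hypothesis. The stated bounds follow from Theorem 7 by letting $n\to\infty$ and then $\varepsilon\to0$.

For attainment, let $\mathcal C_n$ consist of all binary words with $k$ runs, where $k=\lfloor\delta n\rfloor$ or $k=\lfloor(1-\delta)n\rfloor$. Its size is $2\binom{n-1}{k-1}$, so its rate tends to $H(\delta)$. The support of $U_tf$ consists of words with between $k$ and $k+2t$ runs, and has size $O_\delta(|\mathcal C_n|)$. The Cauchy–Schwarz inequality and (2) then give $\lambda_t=\Omega_\delta(n^t)$. By Theorem 7, $\gamma_n$ tends to $\delta^{-t}$ or $(1-\delta)^{-t}$, respectively. ∎

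Some growth assumption is needed, since both average list sizes vanish for a code that corrects $t$ deletions.

## IV. List-decoding of VT Codes from $t$ Insertions

From now on, $q=2$ and $\mathcal C=\mathcal{VT}_a(n)$ with $n\geq2$. All estimates are uniform in $a$. Put

$$N=n+1,\qquad g=f-\frac1N,\qquad \bar g=f+\frac1N,\qquad \Lambda=n^{3/5}.$$

Then $|g|\le\bar g$, and Lemma 2 gives $\|\bar g\|_1=O(1/n)$ and $\|g\|^2=1/n+O(n^{-2})$. Call a word $x$ *typical* if $|\rho(x)-n/2|\le\Lambda$. By the Chernoff bound, only a negligible fraction of words are not typical.

**Claim 9.** *The following hold.*

1. *$Df=1$, $Dg=0$, and $\sum_{c\in\mathcal C}\rho(c)=2^{n-1}$.*
2. *$|Ug|\le1$, and $\|U_j\bar g\|_\infty=O(n^{j-1})$ for $1\le j\le t$.*
3. *$Af\le2$ and $|Ag|\le2$.*
4. *$D_2f\le n/2+1$.*

*Proof.* Perfectness says that $Df=1$. Summing this gives the run count, as in [6, Claim 4]. Since $D1=I_1(n-1)=N$, we also get $Dg=0$.

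For part 2, both $Uf$ and $U1/N=\rho/N$ take values in $[0,1]$, and $U_j\le U^j$.

For part 3, flipping position $p$ changes the checksum by $\pm p$. So at most two flips of a given word produce a codeword. Moreover, $0\le A1/N\le1$.

For part 4, let $v$ have length $n-2$ and weight $w$. Then

$$n=(DDf)(v)=\sum_{c\in\mathcal C\cap\mathcal I_2(v)}|\mathcal I_1(v)\cap\mathcal D_1(c)|.$$

Each term is positive. It is at least $2$ unless the two skipped positions lie in one run of $c$, in which case $c$ arises by inserting a block $00$ or $11$. Inserting $00$ with $k$ ones to its right raises the checksum by $2k$. Inserting $11$ with $k$ zeros to its left raises it by $2(w+k)+3$. The increase lies in $[0,2n-1]$ and determines the resulting word, so at most two of these words are codewords. Hence $n\ge2(D_2f)(v)-2$. ∎

We also need two estimates on checksums, which are proved in the Appendix.

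**Lemma 10.**

1. *The inner products $\langle1,D_tg\rangle$ and $\langle U_t1,U_tg\rangle$ are negligible.*
2. *Both $\|B\bar g\|^2$ and $\|B^{\mathsf T}\bar g\|^2$ are $O(\Lambda)$.*

For one binary error, the commutator in Lemma 5 has an exact form. Its off-diagonal part is closely related to the description of intersecting single-error spheres in [15].

**Lemma 11.** *On nonempty binary words, $K\triangleq DU-UD$ equals $T+A$, where $T$ is multiplication by $|x|+2-\rho(x)$.*

*Proof.* Identify words with their indicators, so that $Ux$ and $Dx$ are the formal sums of $\mathcal I_1(x)$ and $\mathcal D_1(x)$. For a single bit $b$ with complement $\bar b$, one computes $Kb=2b+\bar b$, as claimed.

Let $\Pi$ be the projection onto words that begin with $\bar b$. For nonempty $x$,

$$U(bx)=b\,Ux+\bar bbx,\qquad D(bx)=b\,Dx+\Pi x,$$

and the first identity also holds for empty $x$. Composing these gives

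$$K(bx)=b\,Kx+bx+\bar b\,\Pi x+(\Pi U-U\Pi)x.$$

The last term is $\bar bx$ if $x_1=b$, and $-bx$ otherwise. Thus $K(bx)=b\,Kx+\mathbb 1(x_1=b)\,bx+\bar bx$. The operator $T+A$ satisfies the same recursion. ∎

We can now measure how far the list size $(U_tf)(u)$ is from $|\mathcal D_t(u)|/N$.

**Lemma 12.** *We have $\|U_2g\|^2=n/8+O(n^{4/5})$, and $\|U_tg\|^2=O(n^{2t-4})$ for $t\ge3$.*

*Proof.* Every function $h$ satisfies

$$\|Uh\|^2=\|Dh\|^2+\langle h,Kh\rangle. \tag{5}$$

The entries of $T$ are $O(n)$, and equal $n/2+O(\Lambda)$ on typical words. As $g$ and $Ug$ are bounded, the other words contribute negligibly below. Using $Dg=0$, $|Ag|\le2$ and $\|g\|_1=O(1/n)$, we find

$$\|Ug\|^2=\langle g,Tg\rangle+\langle g,Ag\rangle=\tfrac12+O(\Lambda/n),$$

$$\|DUg\|^2=\|Kg\|^2=\|Tg\|^2+O(1)=\tfrac n4+O(\Lambda),\qquad \langle Ug,TUg\rangle=\tfrac n4+O(\Lambda).$$

We next bound $\langle Ug,AUg\rangle$. For $x\in\Sigma_2^n$, each word of $\mathcal I_1(x)$ arises exactly once by inserting $\bar x_i$ before $x_i$ or by appending a bit. Flipping $x_p$ commutes with each of these operations except the one with $i=p$. After cancelling the corresponding terms, $2n+2$ terms of $AUx$ and $n$ terms of $UAx$ remain. Hence $\|(AU-UA)g\|_1\le(3n+2)\|g\|_1=O(1)$. Since also $\|Kg\|_1=O(1)$,

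$$\langle Ug,AUg\rangle=\langle Kg,Ag\rangle+\langle Ug,(AU-UA)g\rangle=O(1).$$

Now (5) with $h=Ug$ yields $\|U^2g\|^2=n/2+O(\Lambda)$. By Lemmas 4 and 10, $\|U^2g-2U_2g\|=O(\sqrt\Lambda)$. Therefore $\|U_2g\|^2=n/8+O(\sqrt{n\Lambda})$, which is the first assertion.

Let $t\ge3$, so that $\|U_{t-2}\bar g\|_\infty=O(n^{t-3})$. Lemma 4 gives

$$|UU_{t-1}g-tU_tg|\le tBU_{t-2}\bar g=O(n^{t-2}).$$

Lemma 5 with parameters $1$ and $t-1$, together with $Dg=0$, gives

$$|DU_{t-1}g|\le(O(n)+tA)U_{t-2}\bar g=O(n^{t-2}).$$

By (5) with $h=U_{t-1}g$, we conclude that $\|U_tg\|^2=O(n^{2t-4}+n\|U_{t-1}g\|^2)$. Induction from $\|U_2g\|^2=O(n)$ finishes the proof. ∎

**Theorem 13.** *For every fixed $t\ge2$ and every VT code $\mathcal C$ of length $n$,*

$$\bar L_{\rm ins}(t,\mathcal C)+1=\frac1{2^t\,t}\binom n{t-1}\Big(1+\frac{2t^2+2\cdot\mathbb 1(t=2)}n+O(n^{-6/5})\Big).$$

*In particular, $\bar L_{\rm ins}(2,\mathcal C)=(n+2)/8+O(n^{-1/5})$.*

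*Proof.* Let $u$ be uniform in $\Sigma_2^{n+t}$, and put $X=|\mathcal D_t(u)|$ and $Z=\rho(u)-n/2$. Double counting gives $\mathbb EX=2^{-t}I_t(n)$. By (1),

$$X=\frac{(n/2)^t}{t!}\Big(1+\frac{2tZ}n+O\Big(\frac{Z^2+n}{n^2}\Big)\Big).$$

Since $\operatorname{Var}Z=n/4+O(1)$ and $\mathbb EZ^4=O(n^2)$, the standard deviation of $X$ is $(t/\sqrt n+O(1/n))\,\mathbb EX$. Therefore

$$\|U_t1\|^2=2^t\,\mathbb EX^2=2^{-t}I_t(n)^2\big(1+t^2/n+O(n^{-3/2})\big).$$

Substitute $U_tf=U_t1/N+U_tg$ into (2). The cross term is negligible by Lemma 10, and $\|f\|^2-1/N$ is negligible by Lemma 2. We obtain

$$\lambda_t=\frac{I_t(n)}{2^tN}\Big(1+\frac{t^2}n+O(n^{-3/2})\Big)+\frac{N\|U_tg\|^2}{I_t(n)}.$$

As $I_t(n)=\binom{n+t+1}t+O(n^{t-2})$, we have

$$\frac{I_t(n)}N=\frac1t\binom n{t-1}\Big(1+\frac{t^2}n+O(n^{-2})\Big).$$

By Lemma 12, $N\|U_tg\|^2/I_t(n)$ is $1/4+O(n^{-1/5})$ for $t=2$, and $O(n^{t-3})$ for $t\ge3$. The theorem follows. ∎

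The leading constant $1/8$ can also be had in a bound that holds at all lengths.

**Theorem 14.** *Every VT code $\mathcal C$ of length $n\ge2$ satisfies $\bar L_{\rm ins}(2,\mathcal C)<(n+15)/8$.*

*Proof.* Take $s=t=2$ in Lemma 5. The matrix $W=DU$ vanishes at pairs of distinct codewords. Summing the second inequality over these ordered pairs, and writing $\tau=D_2f$, gives

$$|\mathcal C|I_2(n)\bar L_{\rm ins}(2,\mathcal C)\le\sum_v\tau(v)(\tau(v)-1)+2\sum_{c\in\mathcal C}\sum_{x\sim c}\big((Wf)(x)-W(x,c)\big).$$

If $x\sim c$, then $x$ and $c$ share a subsequence of length $n-1$, so $x\notin\mathcal C$. Lemma 11 and Claim 9 give $W(x,c)\ge2$ and

$$(Wf)(x)=\rho(x)+(Af)(x)\le\rho(c)+4.$$

By parts 1 and 4 of Claim 9, it follows that

$$|\mathcal C|I_2(n)\bar L_{\rm ins}(2,\mathcal C)\le 2^{n-4}n(n+2)+2n\big(2^{n-1}+2|\mathcal C|\big)=2^{n-4}n(n+18)+4n|\mathcal C|.$$

Using $I_2(n)=(n^2+5n+8)/2$ and Lemma 2, we get

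$$8(n^2+5n+8)\bar L_{\rm ins}(2,\mathcal C)\le n^3+19n^2+82n+\frac{n(n+1)(n+18)}{2^{(2n-1)/3}-1}.$$

The last fraction is at most $120$ for $n=2,3,4$. It decreases from $n=4$ on, since its numerator then grows by a factor of at most $138/88<2^{2/3}$ per step. The right side is thus smaller than $n^3+20n^2+83n+120=(n+15)(n^2+5n+8)$. ∎

## V. List-decoding of VT Codes from $t$ Deletions

Under deletions, the list size is almost independent of the received word. This is what lets us treat each residue $a$ separately. Write

$$D_tf=\nu+d,\qquad \nu=I_t(n-t)/N,\qquad d=D_tg.$$

**Lemma 15.** *For $t\ge2$, we have $\|d\|_1=O(n^{t-2})$ and $\|d\|^2=O(n^{2t-4}\Lambda)$.*

*Proof.* The transpose of Lemma 4 reads $|D_{t-1}D-tD_t|\le tD_{t-2}B^{\mathsf T}$. As $Dg=0$, it gives $|d|\le D_{t-2}B^{\mathsf T}\bar g$. Now use $\|B^{\mathsf T}\bar g\|_1=O(1)$ and Lemma 10. ∎

**Theorem 16.** *For every fixed $t\ge2$ and every VT code $\mathcal C$ of length $n$,*

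$$\bar L_{\rm del}(t,\mathcal C)+1=\frac1t\binom n{t-1}\big(1+O(n^{-7/5})\big).$$

*In particular, $\bar L_{\rm del}(2,\mathcal C)=(n-2)/2+O(n^{-2/5})$.*

*Proof.* A word $v$ is received with probability

$$\pi(v)=\sum_{c\in\mathcal C\cap\mathcal I_t(v)}\frac1{|\mathcal C|\,|\mathcal D_t(c)|},$$

and $\bar L_{\rm del}(t,\mathcal C)+1=\nu+\sum_v\pi(v)d(v)$. Since $\pi(v)=O(n^{t+1}2^{-n})$ and $|d|=O(n^t)$, words that are not typical contribute negligibly.

If $v$ is typical, each $c\in\mathcal I_t(v)$ has $n/2+O(\Lambda)$ runs. By (1) and Lemma 2, $|\mathcal C||\mathcal D_t(c)|=2^{n-t}\nu(1+O(\Lambda/n))$. Hence

$$\pi(v)=2^{t-n}\Big(1+\frac{d(v)}\nu\Big)\big(1+O(\Lambda/n)\big).$$

Up to a negligible term, we therefore have

$$\sum_v\pi(v)d(v)=2^t\langle1,d\rangle+O\Big(\frac{\|d\|^2}\nu+\frac{\Lambda\|d\|_1}n\Big)=O(n^{t-3}\Lambda),$$

by Lemmas 10 and 15. Finally, $I_t(n-t)=\binom{n+1}t+O(n^{t-2})$, so $\nu=\frac1t\binom n{t-1}+O(n^{t-3})$. ∎

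**Theorem 17.** *Every VT code $\mathcal C$ of length $n\ge2$ satisfies $n/2-5<\bar L_{\rm del}(2,\mathcal C)\le n/2$.*

*Proof.* The upper bound follows from part 4 of Claim 9. The lower bound is trivial for $n<10$, so let $n\ge10$. Then $n^2\le2^{2(n+1)/3}$, and Lemma 2 gives $|\mathcal C|\le2^n/n$.

Put $\tau=D_2f$. The Cauchy–Schwarz inequality over the pairs $(c,v)$ with $c\in\mathcal C$ and $v\in\mathcal D_2(c)$ yields

$$\Big(\sum_{c\in\mathcal C}\sqrt{|\mathcal D_2(c)|}\Big)^2\le\sum_{(c,v)}\frac{\tau(v)}{|\mathcal D_2(c)|}\cdot\sum_{(c,v)}\frac1{\tau(v)}\le|\mathcal C|\big(\bar L_{\rm del}(2,\mathcal C)+1\big)2^{n-2}.$$

By (1), $\sqrt{2|\mathcal D_2(c)|}\ge\rho(c)-2$. Part 1 of Claim 9 now gives

$$\bar L_{\rm del}(2,\mathcal C)+1\ge\frac{(2^{n-1}-2|\mathcal C|)^2}{2^{n-1}|\mathcal C|}>\frac{2^{n-1}}{|\mathcal C|}-4\ge\frac n2-4.\qquad ∎$$

**Remark 18.** For fixed $t\ge2$, VT codes asymptotically minimize both average list sizes among all binary codes $\mathcal C'$ with at least $(1-o(1))2^n/n$ words. Indeed, (2) and the Cauchy–Schwarz inequality give

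$$\bar L_{\rm ins}(t,\mathcal C')+1\ge\frac{|\mathcal C'|\,I_t(n)}{2^{n+t}}\ge(1-o(1))\frac{n^{t-1}}{2^tt!}.$$

Corollary 8 then gives $\bar L_{\rm del}(t,\mathcal C')\ge(1-o(1))n^{t-1}/t!$. Theorems 13 and 16 match these bounds.

## Appendix

### A. Equidistribution of Checksums

We prove part 1 of Lemma 10. With $\omega=e^{2\pi\mathrm i/N}$, we have $g(x)=\frac1N\sum_{k=1}^n\omega^{k(S(x)-a)}$. Fix the bits in a set $J$ of at most $4t$ positions, and choose the others uniformly. For $1\le k\le n$, the identity $\sum_{j=1}^n\sin^2(\pi kj/N)=N/2$ gives

$$\big|\mathbb E\,\omega^{kS(x)}\big|=\prod_{j\notin J}\Big|\cos\frac{\pi kj}N\Big|\le\exp\Big(-\frac12\sum_{j\notin J}\sin^2\frac{\pi kj}N\Big)\le e^{2t-N/4}.$$

Hence $\langle\chi,g\rangle=O(e^{-n/4})$ for every $\{0,1\}$-valued function $\chi$ that depends on at most $4t$ positions.

The two inner products equal $\langle U_t1,g\rangle$ and $\langle D_tU_t1,g\rangle$. It remains to write $U_t1$ and $D_tU_t1$ as sums of polynomially many such functions. The value $(U_t1)(x)$ counts the admissible $t$-sets of $x$, and admissibility of a given set depends on at most $2t$ positions.

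The value $(D_tU_t1)(x)=\sum_{u\in\mathcal I_t(x)}|\mathcal D_t(u)|$ counts certain triples $(P,b,P')$, where $P,P'$ are $t$-subsets of $\{1,\dots,n+t\}$ and $b\in\Sigma_2^t$. A triple is counted when both sets are admissible for the word that carries $b$ on $P$ and $x$ elsewhere. There are $O(n^{2t})$ triples, and each condition depends on at most $4t$ positions of $x$. ∎

### B. Inserting or Deleting Two Adjacent Bits

We prove part 2 of Lemma 10. For a word $y$ of length $m=n\pm2$ and $k\in\{0,1,2\}$, define

$$\phi_k(p)=kp+2\sum_{i>p}y_i,\qquad 0\le p\le m.$$

Let $\ell(y)$ be the largest number of times that one of these three functions takes a single value.

Inserting a block $bb'$ after position $p$ changes the checksum by $\phi_{b+b'}(p)+b+2b'$. Deleting a block $y_{p+1}y_{p+2}=bb'$ changes it by $b-\phi_{b+b'}(p)$. For each block, obtaining a codeword therefore confines $\phi_{b+b'}(p)$ to one residue class modulo $N$. As $0\le\phi_k\le4m$, this leaves $O(1)$ values. Thus $(Bf)(y)=O(\ell(y))$ for $m=n+2$, and $(B^{\mathsf T}f)(y)=O(\ell(y))$ for $m=n-2$.

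For uniform $y$, the event $\ell(y)>\Lambda$ has negligible probability. To see this, note that $\phi_k(p)-\phi_k(p-1)=k-2y_p$. The functions $\phi_0$ and $\phi_2$ are monotone, and repeat a value more than $\Lambda$ times only if $y$ has a run longer than $\Lambda-1$. This has probability $O(n2^{-\Lambda})$.

The increments of $\phi_1$ are those of a simple random walk. Such a walk avoids its starting point for $2j$ steps with probability $\binom{2j}j4^{-j}$ [16, Chapter III]. By the Markov property and a union bound over the time of the first visit, some value is visited more than $\Lambda$ times with probability at most

$$(m+1)\big(1-\Omega(n^{-1/2})\big)^{\Lambda-1}=e^{-\Omega(n^{1/10})}.$$

Since $Bf=O(n)$ everywhere, $\|Bf\|^2$ is at most $O(\Lambda)\|Bf\|_1$ plus a negligible term. As $\|Bf\|_1=O(1)$, this is $O(\Lambda)$. The same argument applies to $B^{\mathsf T}f$. Adding the bounded functions $B1/N$ and $B^{\mathsf T}1/N$ completes the proof. ∎
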